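# A Short Proof of the Online SLA Decomposition Guarantee via Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regret and constraint violation guarantee for online end-to-end SLA decomposition in [12] rests on two imported results: a kernel confidence bound and a bound on summed posterior deviations. We prove the guarantee without importing either. One Gram–Schmidt orthogonalization identifies the information gain and, through Bessel's inequality, bounds the estimation error at every point in terms of one scalar sum. That sum is controlled by the convolution of two normal distributions on the line and Ville's inequality. We assume a feasible problem, functions of bounded RKHS norm, a bounded kernel, conditionally sub-Gaussian noise, and a regularizer $\lambda\ge1$, a range that contains the value used in the imported results. With its misprints corrected, the theorem of [12] follows for the same algorithm and confidence widths, with no loss in the constants.**

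***Index Terms*—SLA decomposition; Bayesian Optimization; kernelized bandits; confidence bounds; Bessel's inequality**

## I. Introduction

A network slice crosses several domains, and an orchestrator must divide the latency budget of its Service Level Agreement (SLA) among them. The latency and cost that result from a given share are revealed only through noisy measurements. The algorithm of [12] (see also [4]) learns them by constrained Bayesian Optimization, following [16]. Its main theorem bounds both the excess cost and the cumulative SLA violation.

The proof in [12] is brief because it cites its two substantial steps. This paper gives a proof that is brief with those steps included.

### A. Challenges

*1) Adaptive decisions:* Each decision depends on earlier noise, so fixed-design tail bounds do not apply. The usual remedy is a self-normalized inequality for a martingale in a reproducing kernel Hilbert space (RKHS). This must then be translated into the kernel matrices that the algorithm uses.

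*2) Prescribed widths:* The algorithm fixes its confidence widths. An easier concentration argument that loses a constant factor would therefore analyze a different algorithm.

### B. Contributions

- We prove the guarantee of [12] under the assumptions of Section III, for a bounded kernel and $\lambda\ge1$. Remark 1 lists the misprints that we correct, and Remark 2 shows that $\lambda$ cannot be left unrestricted.
- We do all of the linear algebra in one orthogonalization. No covariance operator, inverse update, separate bias estimate, multivariate Gaussian integral or limit is needed.

The contribution is the derivation. The rate and the confidence radius are known, and Section VI credits the ingredients.

## II. Background and Motivation

We use two textbook facts.

**Bessel's inequality.** If $v_1,\dots,v_m$ are nonzero and pairwise orthogonal, then $\sum_j\langle w,v_j\rangle^2/\|v_j\|^2\le\|w\|^2$ for every $w$.

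**Ville's inequality [14].** If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\exists t:M_t\ge1/\eta)\le\eta$ for every $\eta\in(0,1)$.

Our plan is to place the unknown function and the noise together in one vector $w$. The past prediction errors, and the present error at any test point, turn out to be coordinates of $w$ in orthogonal directions. The past errors use up most of $\|w\|^2$, which leaves little for the present one.

## III. Design

### A. System Model and Offline Problem

There are $D$ domains. A decomposition is a point $x=(x^1,\dots,x^D)$ of a set $\mathcal X\subseteq\mathcal Z^D$, where $\mathcal Z\subseteq\mathbb R_+$. Domain $i$ has latency $f^i(x^i)$ and cost $g^i(x^i)$. The letter $h$ stands for either $f$ or $g$, and $h(x):=\sum_i h^i(x^i)$. For a latency budget $L$, the offline problem is

$$\min_{x\in\mathcal X} g(x)\quad\text{subject to}\quad f(x)\le L. \tag{1}$$

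**Assumption 1.** *Problem (1) has an optimal solution $x_*$.*

**Assumption 2.** *Each $h^i$ lies in the RKHS $\mathcal H$ of a positive-semidefinite kernel $k$ on $\mathcal Z$, and $\|h^i\|\le B^{i,h}$.*

### B. Online Problem

The orchestrator decides every $\tau^{\mathrm{DM}}$ time units, so a horizon $T$ has $N=T/\tau^{\mathrm{DM}}$ rounds. Let $\mathcal F_t$ be the history through round $t$. The decision $x_t$ is $\mathcal F_{t-1}$-measurable. During round $t$, domain $i$ returns $n^i=\tau^{\mathrm{DM}}/\tau^i$ noisy samples of each of $f^i(x_t^i)$ and $g^i(x_t^i)$. As in [12], $N$ and the $n^i$ are positive integers.

**Assumption 3.** *Given $\mathcal F_{t-1}$, the $n^i$ errors in the samples of $h^i(x_t^i)$ are independent and $R^{i,h}$-sub-Gaussian.*

Multiplying moment generating functions shows that their average $\epsilon_t^{i,h}$ satisfies

$$\mathbb E\big[e^{\theta\epsilon_t^{i,h}}\,\big|\,\mathcal F_{t-1}\big]\le e^{\theta^2(\rho^{i,h})^2/2}\quad\text{for all }\theta\in\mathbb R,\qquad \rho^{i,h}:=\frac{R^{i,h}}{\sqrt{n^i}}. \tag{2}$$

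Errors belonging to different functions may be dependent. The regret and the hard constraint violation are

$$R(T):=\tau^{\mathrm{DM}}\sum_{t=1}^N\big(g(x_t)-g(x_*)\big),\qquad V(T):=\tau^{\mathrm{DM}}\sum_{t=1}^N\big(f(x_t)-L\big)^+. \tag{3}$$

## IV. Gaussian Process

Fix $\lambda>0$. For data $(z_s,y_s)_{s\le t}$, write $K_t=[k(z_r,z_s)]_{r,s\le t}$, $\mathbf k_t(z)=[k(z_s,z)]_{s\le t}$ and $Y_t=[y_s]_{s\le t}$. The surrogate mean and variance are

$$\begin{aligned}\mu_t(z)&:=\mathbf k_t(z)^\top(K_t+\lambda I)^{-1}Y_t,\\ \sigma_t(z)^2&:=k(z,z)-\mathbf k_t(z)^\top(K_t+\lambda I)^{-1}\mathbf k_t(z),\end{aligned}\tag{4}$$

with $\mu_0=0$ and $\sigma_0(z)^2=k(z,z)$. The maximum information gain is

$$\gamma_t:=\sup_{z_1,\dots,z_t\in\mathcal Z}\tfrac12\ln\det(I+\lambda^{-1}K_t),\qquad\gamma_0:=0,$$

where points may repeat. We assume that $\kappa:=\sup_z k(z,z)$ is finite, since otherwise even $\gamma_1$ is infinite. By (4), $\sigma_t(z)^2\le\kappa$.

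We write $\mu_t^{i,h}$ and $\sigma_t^i$ for (4) with $z_s=x_s^i$ and the batch averages $y_s=h^i(x_s^i)+\epsilon_s^{i,h}$.

## V. Algorithm Design and Theoretical Analysis

### A. Algorithm Overview

The widths and lower confidence bounds of [12] are

$$\beta_t^{i,h}:=B^{i,h}+\rho^{i,h}\sqrt{2\big(\gamma_t+1+\ln(2D/\delta)\big)},$$

$$\ell_t^h(x):=\sum_{i=1}^D\Big(\mu_{t-1}^{i,h}(x^i)-\beta_t^{i,h}\sigma_{t-1}^i(x^i)\Big).$$

Our subscript on a surrogate counts the batches it has seen.

> **Algorithm 1** (from [12]). In each round $t=1,\dots,N$:
>
> 1. Choose $x_t\in\arg\min\{\ell_t^g(x):x\in\mathcal X,\ \ell_t^f(x)\le L\}$.
> 2. Apply $x_t$, average each batch of samples, and update (4).

As in [12], the minimum is taken to be attained when step 1 is feasible. Otherwise any decision may be used.

### B. Theoretical Analysis

Consider one function $\psi\in\mathcal H$, observed as $y_s=\psi(z_s)+\epsilon_s$. Define the scalars

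$$a_s:=\mu_{s-1}(z_s)-\psi(z_s),\qquad q_s:=\frac{\sigma_{s-1}(z_s)^2}{\lambda},$$

$$S_t:=\sum_{s=1}^t\left(\epsilon_s^2-\frac{(\epsilon_s-a_s)^2}{1+q_s}\right). \tag{5}$$

The first lemma is deterministic, so adaptivity plays no part in it.

**Lemma 1** (Orthogonalization)**.** *For all points $z_1,\dots,z_t,z\in\mathcal Z$ and all real $\epsilon_1,\dots,\epsilon_t$,*

$$\prod_{s=1}^t(1+q_s)=\det(I+\lambda^{-1}K_t), \tag{6}$$

$$\big(\psi(z)-\mu_t(z)\big)^2\le\big(\|\psi\|^2+S_t/\lambda\big)\,\sigma_t(z)^2. \tag{7}$$

*Proof of Lemma 1.* Work in $\mathcal H\oplus\mathbb R^t$. Let $e_1,\dots,e_t$ be the standard basis of $\mathbb R^t$, let $k_z:=k(z,\cdot)$, and set

$$u_s:=k_{z_s}+\sqrt\lambda\,e_s,\qquad w:=\psi+\frac1{\sqrt\lambda}\sum_{s=1}^t\epsilon_se_s.$$

Then $\langle w,u_s\rangle=y_s$, and $u_1,\dots,u_s$ have Gram matrix $K_s+\lambda I$. Hence the vector

$$r_s(z):=k_z-\sum_{j\le s}c_ju_j,\qquad\text{where } c:=(K_s+\lambda I)^{-1}\mathbf k_s(z),$$

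is orthogonal to $u_1,\dots,u_s$. Comparing with (4),

$$\|r_s(z)\|^2=\langle k_z,r_s(z)\rangle=\sigma_s(z)^2,\qquad\langle w,r_s(z)\rangle=\psi(z)-\mu_s(z). \tag{8}$$

Since $e_s$ is orthogonal to $\mathcal H$ and to $u_1,\dots,u_{s-1}$, Gram–Schmidt (without normalization) turns $u_s$ into $v_s=r_{s-1}(z_s)+\sqrt\lambda\,e_s$. By (8),

$$\|v_s\|^2=\lambda(1+q_s),\qquad\langle w,v_s\rangle=\epsilon_s-a_s.$$

Gram–Schmidt is a unit triangular change of basis, so $\det(K_t+\lambda I)=\prod_s\|v_s\|^2$. This is (6).

If $r_t(z)=0$, both sides of (7) vanish by (8). Otherwise, Bessel's inequality for the orthogonal vectors $v_1,\dots,v_t,r_t(z)$ reads

$$\sum_{s=1}^t\frac{(\epsilon_s-a_s)^2}{\lambda(1+q_s)}+\frac{(\psi(z)-\mu_t(z))^2}{\sigma_t(z)^2}\le\|\psi\|^2+\sum_{s=1}^t\frac{\epsilon_s^2}{\lambda},$$

which is (7). □

The second lemma concerns real random variables only.

**Lemma 2** (Scalar Concentration)**.** *Let $a_s$ and $q_s\ge0$ be $\mathcal F_{s-1}$-measurable. Let $\epsilon_s$ be $\mathcal F_s$-measurable and conditionally $\rho$-sub-Gaussian, as in (2). For $\eta\in(0,1)$, with probability at least $1-\eta$, the sum (5) satisfies*

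$$S_t\le\rho^2\Big(\sum_{s=1}^t\ln(1+q_s)+2\ln\frac1\eta\Big)\quad\text{for all }t\ge0.$$

*Proof of Lemma 2.* If $\rho=0$, the noise vanishes almost surely and $S_t\le0$. Otherwise, dividing $\epsilon_s$ and $a_s$ by $\rho$, we may assume $\rho=1$. For real $\epsilon$ and $Z\sim\mathcal N(a,q)$,

$$\frac1{\sqrt{1+q}}\exp\left(\frac{\epsilon^2}2-\frac{(\epsilon-a)^2}{2(1+q)}\right)=\mathbb E_Z\,e^{Z\epsilon-Z^2/2}. \tag{9}$$

Indeed, after multiplication by $e^{-\epsilon^2/2}/\sqrt{2\pi}$, the two sides are the densities at $\epsilon$ of $\mathcal N(a,1+q)$ and $\mathcal N(a,q)*\mathcal N(0,1)$, which are the same distribution.

Now take $(\epsilon,a,q)=(\epsilon_s,a_s,q_s)$ and condition on $\mathcal F_{s-1}$. By Tonelli's theorem and sub-Gaussianity, the right side of (9) has conditional mean at most $1$. The product of the left sides,

$$M_t=e^{S_t/2}\prod_{s=1}^t(1+q_s)^{-1/2},$$

is therefore a nonnegative supermartingale with $M_0=1$. Apply Ville's inequality and take logarithms. □

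**Theorem 1** (Theoretical Guarantee)**.** *Let Assumptions 1–3 hold, and let $\kappa<\infty$, $\lambda\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, step 1 of Algorithm 1 is feasible in every round, $R(T)\le\Phi^g$ and $V(T)\le\Phi^f$, where*

$$\Phi^h:=\sqrt{8(\lambda+\kappa)\,\tau^{\mathrm{DM}}\,T\,\gamma_N}\;\sum_{i=1}^D\beta_N^{i,h}.$$

*In particular, for fixed $\delta$ and $\kappa$ and bounded $\lambda$,*

$$\Phi^h=O\left(\sqrt{\tau^{\mathrm{DM}}\,T\,\gamma_{T/\tau^{\mathrm{DM}}}}\;\sum_{i=1}^D\Big(B^{i,h}+\frac{R^{i,h}}{\sqrt{\tau^{\mathrm{DM}}/\tau^i}}\sqrt{\gamma_{T/\tau^{\mathrm{DM}}}}\Big)\right).$$

*Proof of Theorem 1.* By (6), $\sum_{s\le t}\ln(1+q_s)\le2\gamma_t$, and $\gamma_t$ is nondecreasing. Apply Lemma 2 to each of the $2D$ functions with $\eta=\delta/(2D)$, and substitute into (7). With probability at least $1-\delta$, for all $i$, $h$, $z$ and $t\le N$,

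$$\begin{aligned}|h^i(z)-\mu_{t-1}^{i,h}(z)|&\le\sqrt{(B^{i,h})^2+\frac{2(\rho^{i,h})^2}{\lambda}\Big(\gamma_{t-1}+\ln\frac{2D}\delta\Big)}\;\sigma_{t-1}^i(z)\\&\le\beta_t^{i,h}\sigma_{t-1}^i(z),\end{aligned}\tag{10}$$

where the second line uses $\lambda\ge1$. We work on this event.

Put $b^f:=L$ and $b^g:=g(x_*)$. By (10), $\ell_t^h(x_*)\le h(x_*)\le b^h$ for both choices of $h$. So $x_*$ is feasible in step 1, and the choice of $x_t$ gives $\ell_t^h(x_t)\le b^h$ for both. Writing $q_t^i:=\sigma_{t-1}^i(x_t^i)^2/\lambda$, we obtain

$$\begin{aligned}\sum_{t=1}^N\big(h(x_t)-b^h\big)^+&\overset{(a)}\le2\sum_{i=1}^D\beta_N^{i,h}\sum_{t=1}^N\sqrt{\lambda q_t^i}\\&\overset{(b)}\le2\sum_{i=1}^D\beta_N^{i,h}\sqrt{N(\lambda+\kappa)\sum_{t=1}^N\ln(1+q_t^i)}\\&\overset{(c)}\le\sqrt{8(\lambda+\kappa)N\gamma_N}\;\sum_{i=1}^D\beta_N^{i,h}.\end{aligned}\tag{11}$$

Step (a) uses $b^h\ge\ell_t^h(x_t)$, (10) and $\beta_t^{i,h}\le\beta_N^{i,h}$. Step (b) is Cauchy–Schwarz, together with $q\le(1+q)\ln(1+q)$ and $\lambda(1+q_t^i)\le\lambda+\kappa$. Step (c) uses (6).

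Multiplying (11) by $\tau^{\mathrm{DM}}$ gives both bounds. The $O(\cdot)$ form follows from $\gamma_N\ge\gamma_1=\frac12\ln(1+\kappa/\lambda)$ if $\kappa>0$, and from $\Phi^h=0$ if $\kappa=0$. □

**Remark 1** (Agreement with [12])**.** The value of $\lambda$ is not specified in [12]. Its lemmas go back to [5], where $\lambda=1+2/N$ and $\kappa\le1$. For these values, (11) is at most $4\sqrt{(N+1)\gamma_N}\sum_i\beta_N^{i,h}$. This implies the explicit bound in [12, Eq. (13)], which has $N+2$ in place of $N+1$.

In four places the printed text of [12] differs from its own proof, and we follow the proof.

- The printed theorem interchanges $f$ and $g$. Its Eqs. (13) and (14) attach the cost constants to regret and the latency constants to violation.
- The printed algorithm has $\beta^{i,g}$ in the latency constraint. Its Eq. (15) has $\beta^{i,f}$.
- Its Eq. (5) measures violation against $f(x_*)$. Its Eqs. (3) and (14) use $L$.
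- The printed prefactor is $\tau^{\mathrm{DM}}\sqrt T$, whereas its proof gives $\sqrt{\tau^{\mathrm{DM}}T}$. Our bound implies the printed order whenever $\tau^{\mathrm{DM}}\ge1$. The printed form cannot hold uniformly as $\tau^{\mathrm{DM}}\to0$, since rescaling time by $c$ multiplies (3) by $c$ and that prefactor by $c^{3/2}$.

**Remark 2** (Small regularizers)**.** Only the second line of (10) uses $\lambda\ge1$. For $\lambda<1$, the explicit bounds therefore hold once $\rho^{i,h}$ is replaced by $\rho^{i,h}/\sqrt\lambda$ in the widths.

With unchanged widths they can fail. Take $D=1$, $\mathcal X=\mathcal Z=\{1,2\}$, $k(z,z')=\mathbf 1\{z=z'\}$, $\lambda=1/N$ and a fixed $\delta<1/4$. Then $\gamma_N\le\ln(1+N^2)$. Let $L=1$, and let $f=0$ be observed exactly. Let $g(1)=0$, $g(2)=1/2$ and $B^{1,g}=1$. Each round yields two cost samples, whose errors are independent random signs at action 1 and zero at action 2.

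With probability $1/4$, the first batch that action 1 would return averages to $1$. After that batch, the lower confidence bound of action 1 is $1-o(1)$ as $N\to\infty$, while that of action 2 never exceeds $1/2$. Action 1 is then played at most once. The regret over $N$ rounds is at least $(N-1)/2$, whereas the right side of (11) is $O(\sqrt N\ln N)$.

## VI. Related Work and Discussion

### A. Previous proofs

The optimism argument leading from (10) to (11) is that of [12], [16], and the summation of variances is due to Srinivas et al. [13]. Our simplification is in reaching (6) and (10).

The confidence bound behind [12] is that of Chowdhury and Gopalan [5], proved by a double mixture argument. Abbasi-Yadkori [1] extends the finite-dimensional self-normalized inequality of [2] using Gaussian measures on Hilbert space. Whitehouse, Wu and Ramdas [15] simplify that extension by truncating and passing to a limit. Our proof needs neither the finite-dimensional inequality nor its extension.

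Flynn and Reeb [6] already obtain the radius in the first line of (10). They evaluate a $t$-dimensional Gaussian mixture, rearrange the resulting constraint into an operator ellipsoid, and derive pointwise bounds by Lagrangian duality. Kirschner et al. [9] give a very short finite-dimensional derivation by comparing prior and posterior densities, and note the kernel extension in a remark. Lemma 1 treats every kernel directly.

The closest proof, and the shortest earlier one that we know for general kernels, is that of Maran and Szepesvári [11, Lemma C.2]. It also uses one scalar Gaussian per round. Its supermartingale is built from $\langle\xi_t,A_t^{-1}\xi_t\rangle$, where $\xi_t=\sum_s\epsilon_sk_{z_s}$ and $A_t=\lambda I+\sum_sk_{z_s}\otimes k_{z_s}$. The table lists what each route needs in order to reach (6) and (10).

| Task | Route through $A_t$ | This paper |
|---|---|---|
| Connect with (4) | Convert the mean and variance between operator and matrix forms | Two inner products, (8) |
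| Find the supermartingale increment | Update $A_t^{-1}$ by rank one and expand the quadratic form | None, as (5) is defined by its increments |
| Identify the information gain | Update the determinant by rank one, then pass from $A_t$ to $K_t$ | Gram determinant of the $v_s$ |
| Bound the error at a point | Split it into bias and noise, and bound each | Bessel's inequality for the same $v_s$ |
| Bound the probability | Scalar Gaussian identity and Ville's inequality | The same |

### B. Origins of the ingredients

Treating noise as extra orthogonal coordinates is a known device; see [8]. In those coordinates, (7) is a sequential form of the hypercircle inequality of optimal recovery [7]. Lahr et al. [10] use a QR decomposition of stacked feature and noise matrices to obtain deterministic bounds under energy-bounded noise.

The sum of normalized squared prediction errors in (5) is the subject of the ridge regression identity of Zhdanov and Kalnishkan [17]. Formula (6) appears in both [13] and [17]. Lemma 2 is an instance of sequential likelihood mixing [6], [9]. Combining a deterministic regression inequality with a scalar supermartingale is also an established strategy, used recently in [3].

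What we add is the observation that Bessel's inequality produces exactly the exponent of the normal density ratio (9), while the lengths of the same orthogonal vectors produce its normalizing factor. No operator algebra is then needed between the two lemmas.

## VII. Conclusion

For bounded kernels, functions of bounded RKHS norm, sub-Gaussian noise and $\lambda\ge1$, the guarantee for online SLA decomposition follows from one orthogonalization, one scalar supermartingale and optimism. The proof keeps the original confidence widths and needs no continuity of the kernel or separability of its RKHS.

## References

[1] Yasin Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

[2] Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

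[3] Fan Chen, Jian Qian, Alexander Rakhlin, and Nikita Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. *arXiv:2605.01628*, 2026.

[4] Duo Cheng, Ramanujan K. Sheshadri, Ahan Kak, Nakjung Choi, Xingyu Zhou, and Bo Ji. Odin: Effective end-to-end SLA decomposition for 5G/6G network slicing via online learning. *arXiv:2509.13511*, 2025.

[5] Sayak Ray Chowdhury and Aditya Gopalan. On kernelized multi-armed bandits. In *International Conference on Machine Learning*, pages 844–853, 2017.

[6] Hamish Flynn and David Reeb. Tighter confidence bounds for sequential kernel regression. In *International Conference on Artificial Intelligence and Statistics*, 2025. arXiv:2403.12732.

[7] Michael Golomb and Hans F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*. University of Wisconsin Press, 1959.

[8] Motonobu Kanagawa, Philipp Hennig, Dino Sejdinovic, and Bharath K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. *arXiv:1807.02582*, 2018.

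[9] Johannes Kirschner, Andreas Krause, Michele Meziu, and Mojmir Mutný. Confidence estimation via sequential likelihood mixing. *arXiv:2502.14689*, 2025.

[10] Amon Lahr, Johannes Köhler, Anna Scampicchio, and Melanie N. Zeilinger. Optimal kernel regression bounds under energy-bounded noise. *arXiv:2505.22235*, 2025.

[11] Davide Maran and Csaba Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. *arXiv:2605.05967*, 2026.

[12] *Provably Efficient Online End-to-end SLA Decomposition*. Manuscript.

[13] Niranjan Srinivas, Andreas Krause, Sham Kakade, and Matthias Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *International Conference on Machine Learning*, 2010.

[14] Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[15] Justin Whitehouse, Zhiwei Steven Wu, and Aaditya Ramdas. On the sublinear regret of GP-UCB. *arXiv:2307.07539*, 2023.

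[16] Wenjie Xu, Yuning Jiang, Bratislav Svetozarevic, and Colin Jones. Constrained efficient global optimization of expensive black-box functions. In *International Conference on Machine Learning*, pages 38485–38498, 2023.

[17] Fedor Zhdanov and Yuri Kalnishkan. An identity for kernel ridge regression. *arXiv:1112.1390*, 2011.
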